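# DGD² Revisited: A Short Proof of Linear Convergence up to Statistical Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Maros and Scutari proved that their double-mixing algorithm DGD² solves high-dimensional linear regression over a serverless network at a linear rate, up to the statistical precision of the model. We give a short, self-contained proof of their theorem, including its general version with explicit constants. The algorithm acts on the estimation error through one symmetric matrix. A three-term identity bounds the quadratic form of this matrix, and polarization turns the bound into a contraction. The argument needs no potential function or descent lemma, and it sharpens both the rate and the tolerance. A variant shows that the assumption on the agents' local Hessians can be dropped when the mixing parameter of an $m$-agent network is at most $(8m)^{-1/2}$.

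## 1 Introduction

Suppose that $N=mn$ observations $(x_j,y_j)\in\mathbb R^d\times\mathbb R$ are divided among $m$ agents, who communicate only with their neighbors in a graph. Agent $i$ holds the $n$ observations indexed by $S_i$. The agents want to estimate the minimizer $\theta^\star$ of the population loss $\bar{\mathcal L}(\theta)=\frac12\mathbb E(x^\top\theta-y)^2$ through the problem

$$\min_{\theta\in\mathcal K}\ \mathcal L(\theta)\triangleq\frac1m\sum_{i=1}^m\mathcal L_i(\theta),\qquad \mathcal L_i(\theta)\triangleq\frac1{2n}\sum_{j\in S_i}(x_j^\top\theta-y_j)^2. \tag{1}$$

Here $\mathcal K\triangleq\{\theta\in\Omega:\mathcal R(\theta)\le R\}$, and the norm $\mathcal R$ promotes structure such as sparsity or low rank. The dimension $d$ may far exceed $N$.

The DGD² algorithm of Maros and Scutari [4] averages over neighbors before and after each local gradient step, and then projects onto $\mathcal K$. Their main theorem says that, on a well-connected network, the error of the agents' estimates $\theta_i^t$,

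$$r^t\triangleq\frac1m\sum_{i=1}^m\|\theta_i^t-\theta^\star\|^2,$$

decays at a dimension-free linear rate until it reaches a statistical tolerance. It appears as [4, Theorem 1] and, in general form with explicit constants, as [4, Theorem 2]. Its proof takes two appendices. We address two questions.

**(Q1)** Does the full theorem follow from a short direct argument?

**(Q2)** How much must be assumed about the data of individual agents?

### 1.1 Related works

In the centralized setting, Agarwal, Negahban and Wainwright [1] proved linear convergence of projected gradient descent up to statistical precision, under restricted strong convexity and smoothness. The cone inequality in Lemma 1(iii) below comes from that line of work [1, 7]. Oymak, Recht and Soltanolkotabi [8, Theorem 1.2] bounded the rate of the same method by the bilinear form of its iteration matrix on the descent cone. We adopt their viewpoint.

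Over networks, sparse regression has been analyzed for two forms of distributed gradient descent [2, 3] and for gradient tracking [6], the latter recently also with the quantile loss [9]. These results concern other algorithms.

The only proof of the DGD² theorem that we know is the original one. It derives a descent inequality for a penalized population loss, and then bounds the mismatch between population and empirical gradients piece by piece. Polarization and the separation of consensus from disagreement are already used there. Our Lemma 2 transfers a restricted curvature property to an operator that includes the mixing. The "in-network" restricted isometry property for matrix sensing [5] is an earlier idea in the same spirit.

### 1.2 Major contributions

**(i) A short proof:** We prove a sharper form of the theorem of [4] (Theorem 1) and check that it implies both published versions (Corollary 1). The proof invokes no result from the works above. The simplification comes from bounding the quadratic form of the whole iteration matrix before considering any iterates. This answers **(Q1)**.

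**(ii) Removal of the local assumption:** Replacing one lemma gives convergence under global curvature conditions alone, once the mixing parameter is at most $(8m)^{-1/2}$ (Theorem 2). The order $m^{-1/2}$ cannot be improved in that statement. This addresses **(Q2)** and is not needed for (i).

## 2 Setup and Background

Write $\Sigma=\nabla^2\bar{\mathcal L}$, $H_i=\nabla^2\mathcal L_i\succeq0$ and $H=\frac1m\sum_iH_i$. For a symmetric matrix $A$, let $A[x]\triangleq x^\top Ax$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\Pi$ denotes Euclidean projection. The assumptions are those of [4].

**Assumption 1.** *$\mu I\preceq\Sigma\preceq LI$, with $\mu>0$. We set $\kappa=L/\mu$.*

**Assumption 2.** *The set $\Omega$ is closed and convex, and contains $\theta^\star$. There are subspaces $\mathcal M\subseteq\bar{\mathcal M}$ such that the norm $\mathcal R$ satisfies $\mathcal R(x+y)=\mathcal R(x)+\mathcal R(y)$ for $x\in\mathcal M$ and $y\in\bar{\mathcal M}^\perp$.*

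Let $\Psi\ge0$ be the least constant with $\mathcal R(x)\le\Psi\|x\|$ on $\bar{\mathcal M}$. Let $\mathcal R^*$ be the dual norm, and let $\nu\triangleq\mathcal R(\Pi_{\mathcal M^\perp}\theta^\star)$ be the misspecification level.

**Assumption 3.** *There are $\gamma_{g,1},\gamma_{g,2},\tau_g>0$ and $\Sigma'\succ0$ such that, for all $x\in\Omega'$,*

$$-\gamma_{g,2}\Sigma'[x]-\tau_g\mathcal R^2(x)\le(\Sigma-H)[x]\le\gamma_{g,1}\Sigma'[x]+\tau_g\mathcal R^2(x).$$

**Assumption 4.** *The same inequalities hold with each $H_i$ in place of $H$, for some constants $\gamma_{\ell,1},\gamma_{\ell,2},\tau_\ell>0$.*

The set $\Omega'$ is left unspecified in [4], whose proof applies these inequalities to differences of feasible points. We therefore take $\Omega'=\mathcal K-\mathcal K$. By homogeneity, the inequalities extend to $V\triangleq\bigcup_{s>0}s\Omega'$. This is a linear subspace, since $\Omega'$ is convex and symmetric.

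As in [4, Theorem 2], the radius, the curvature and the stepsize $\alpha$ are required to satisfy

$$R=\mathcal R(\theta^\star),\qquad\gamma_{g,1}\Sigma'+\frac\mu2I\preceq\Sigma,\qquad0<\alpha\le\frac1{L+\gamma_{g,2}\|\Sigma'\|}. \tag{2}$$

Put $\gamma\triangleq\|\Sigma'\|\max\{\gamma_{\ell,1},\gamma_{\ell,2}\}$. Under (2), Assumptions 3 and 4 give, respectively, for all $x\in V$,

$$\tfrac\mu2\|x\|^2-\tau_g\mathcal R^2(x)\le H[x]\le\tfrac1\alpha\|x\|^2+\tau_g\mathcal R^2(x), \tag{3}$$

$$\big|(H_i-\Sigma)[x]\big|\le\gamma\|x\|^2+\tau_\ell\mathcal R^2(x). \tag{4}$$

**Network setup:** The agents average with weights $W=(w_{ij})$ that are compatible with the graph. Let $J=11^\top/m$.

**Assumption 5.** *$W$ is symmetric and entrywise nonnegative, $W1=1$, and $\rho\triangleq\|W-J\|<1$.*

We write $\delta\triangleq\sqrt m\,\rho$.

## 3 The DGD² Algorithm

For stacked vectors $\mathbf u=(u_1,\dots,u_m)\in(\mathbb R^d)^m$ and any seminorm $p$ on $\mathbb R^d$, define

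$$\langle\mathbf u,\mathbf v\rangle\triangleq\frac1m\sum_iu_i^\top v_i,\qquad\mathbf A[\mathbf u]\triangleq\langle\mathbf u,\mathbf{Au}\rangle,\qquad p(\mathbf u)\triangleq\Big(\frac1m\sum_ip(u_i)^2\Big)^{1/2}.$$

In particular, this defines $\|\mathbf u\|$ and $\mathcal R(\mathbf u)$. Set

$$\mathbf W=W\otimes I_d,\quad\mathbf J=J\otimes I_d,\quad\mathbf E=\mathbf W-\mathbf J,\quad\mathbf H=\operatorname{diag}(H_1,\dots,H_m),\quad\boldsymbol\Sigma=I_m\otimes\Sigma.$$

Starting from any $\theta_i^0\in\mathcal K$, DGD² iterates

$$z_j^t=\sum_kw_{jk}\theta_k^t,\qquad\theta_i^{t+1}=\Pi_{\mathcal K}\Big(\sum_jw_{ij}\big(z_j^t-\alpha\nabla\mathcal L_j(z_j^t)\big)\Big).$$

Let $e_i^t=\theta_i^t-\theta^\star$, so that $r^t=\|\mathbf e^t\|^2$, and let $g_i=\nabla\mathcal L_i(\theta^\star)$. Since $\nabla\mathcal L_i(\theta^\star+x)=H_ix+g_i$, the iteration reads

$$\mathbf e^{t+1}=\Pi_{(\mathcal K-\theta^\star)^m}\big(\mathbf M\mathbf e^t-\alpha\mathbf{Wg}\big),\qquad\mathbf M\triangleq\mathbf W(\mathbf I-\alpha\mathbf H)\mathbf W. \tag{5}$$

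Because mixing occurs on both sides of the gradient step, $\mathbf M$ is symmetric.

## 4 Statistical-Computational Guarantees

The noise enters only through the mixed gradients at $\theta^\star$, whose sizes are $G_i\triangleq\mathcal R^*((\mathbf{Wg})_i)$ for $i=1,\dots,m$.

**Theorem 1.** *Let Assumptions 1–5 and (2) hold. Set*

$$\tau\triangleq\tau_g+4\delta\tau_\ell,\qquad\beta\triangleq\frac\mu2-2\delta\gamma-16\Psi^2\tau.$$

*If $\beta>0$, then for all $t\ge0$,*

$$r^t\le(1-\alpha\beta)^t\,r^0+\Gamma,\qquad\Gamma\triangleq\frac1m\sum_{i=1}^m\Big(\frac{4\Psi^2G_i^2}{\beta^2}+\frac{4\nu G_i}\beta\Big)+\frac{32\tau\nu^2}\beta. \tag{6}$$

To state the theorem of [4], put $\omega=m^{3/2}\rho$ and

$$G_0=\mathcal R^*(\nabla\mathcal L(\theta^\star)),\qquad h_i=\mathcal R^*((\mathbf{Eg})_i),\qquad G_{\rm loc}=\max_j\mathcal R^*(g_j).$$

**Corollary 1** (the theorem of Maros and Scutari). *Let Assumptions 1–5 and (2) hold.*

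*(a) General form, [4, Theorem 2]. Let $\bar\tau=24\big(\tau_g+(2\omega+\omega^2)\tau_\ell\big)$ and $\zeta=\Psi^2\bar\tau$. If $\zeta\le5\mu/36$ and $\rho\le\mu/(108\,m^{3/2}\gamma)$, then*

$$r^t\le\Big(\frac{1-\alpha\mu/2+3\alpha\gamma(2\omega+\omega^2)+\alpha\zeta}{1-\alpha\zeta}\Big)^tr^0+\Delta^2,$$

*where*

$$(1-\alpha\zeta)\Delta^2=\frac1m\sum_i\Big(\frac{\Psi^2}{\mu^2}(64G_0^2+192h_i^2)+\frac{24\nu}\mu(G_0+h_i)\Big)+\frac{144\bar\tau\nu^2}\mu.$$

*(b) Main-text form, [4, Theorem 1]. If $\alpha=1/(2L)$, $\Psi^2\tau_g\le\mu/384$ and $\rho\le m^{-1/2}\min\{\mu/(24\gamma),\,\tau_g/(4\tau_\ell)\}$, then*

$$r^t\le\Big(1-\frac1{6\kappa}\Big)^tr^0+192\Big[\frac{\Psi^2}{\mu^2}(G_0^2+\omega^2G_{\rm loc}^2)+\frac\nu\mu(G_0+\omega G_{\rm loc})+\frac{\nu^2}\mu(\tau_g+\omega\tau_\ell)\Big].$$

*On the general form:* Part (a) has the hypotheses and constants of [4, Theorem 2], with misprints corrected according to the proof given there. The printed network term omits $\mathcal R^*$ and has $\mu$ for $\mu^2$. The printed curvature condition has $\nabla^2\mathcal L$ for $\nabla^2\bar{\mathcal L}$.

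*On the main-text form:* Part (b) gives explicit choices for the constant $C_0$ and the inverse-polynomial bound on $\rho$ in [4, (13)–(14)]. The contraction factor in [4, (15)] is at least $1-1/(8\kappa)$, and the tolerance there is at least the bracket above. The stepsize restriction in (2) is stated in [4, Theorem 2] and left implicit in [4, Theorem 1]. Appendix B shows that it cannot be omitted.

The next result replaces the local assumption by a condition on the network alone. It is proved in Appendix A.

**Theorem 2.** *Let Assumptions 1–3, Assumption 5 and (2) hold, and let $\rho\le(8m)^{-1/2}$. Then (6) holds with $\tau=3\tau_g$ and $\beta=\mu/4-48\Psi^2\tau_g$, provided $\beta>0$.*

### 4.1 Statistical guarantees

The same connectivity also controls the noise in sparse regression. Let $\theta^\star$ be $s$-sparse and $\mathcal R=\|\cdot\|_1$. Let $y_j=x_j^\top\theta^\star+\xi_j$, where the $\xi_j$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the predictors.

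**Corollary 2.** *In the setting of Theorem 2, suppose that $s\tau_g\le\mu/384$ and that all diagonal entries of the $H_i$ are at most $C^2$. With probability at least $1-2/(md)$ over the noise, for all $t$,*

$$r^t\le\Big(1-\frac{\alpha\mu}8\Big)^tr^0+\frac{1152\,C^2\sigma^2}{\mu^2}\cdot\frac{s\log(md)}N.$$

For $m\le d$, the tolerance has the centralized order $s\log d/N$. The corresponding result for column-normalized designs, [4, Corollary 3], requires $\rho\lesssim m^{-5/2}$. The proof is in Appendix A.

### 4.2 Proof of Theorem 1

For $c,\eta\ge0$, call a symmetric matrix $\mathbf A$ *$(c,\eta)$-bounded* if

$$|\mathbf A[\mathbf u]|\le c\|\mathbf u\|^2+\eta\mathcal R^2(\mathbf u)\qquad\text{for all }\mathbf u\in V^m.$$

We first record three standard facts.

**Lemma 1.**

*(i) (Mixing.) For every seminorm $p$, we have $p(\mathbf{Wu})\le p(\mathbf u)$ and $p(\mathbf{Ju})\le p(\mathbf u)$. Also $p((\mathbf{Eu})_i)\le\delta p(\mathbf u)$ for each $i$, and hence $p(\mathbf{Eu})\le\delta p(\mathbf u)$.*

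*(ii) (Polarization.) If $\mathbf A$ is $(c,\eta)$-bounded and $\mathbf u,\mathbf v\in V^m$, then*

$$2|\langle\mathbf u,\mathbf{Av}\rangle|\le c\big(\|\mathbf u\|^2+\|\mathbf v\|^2\big)+2\eta\big(\mathcal R^2(\mathbf u)+\mathcal R^2(\mathbf v)\big).$$

*(iii) (Cone inequality.) If $\theta^\star+e\in\mathcal K$, then $\mathcal R(e)\le2\Psi\|e\|+2\nu$.*

*Proof.* (i) The first two bounds are Jensen's inequality for $p^2$, since $W$ and $J$ are doubly stochastic. Each row of $W-J$ has Euclidean norm at most $\rho$. By Cauchy–Schwarz, $p((\mathbf{Eu})_i)\le\sum_j|w_{ij}-\frac1m|\,p(u_j)\le\rho\sqrt m\,p(\mathbf u)$.

(ii) Write $4\langle\mathbf u,\mathbf{Av}\rangle=\mathbf A[\mathbf u+\mathbf v]-\mathbf A[\mathbf u-\mathbf v]$. Then use the parallelogram law and $\mathcal R^2(\mathbf u\pm\mathbf v)\le2\mathcal R^2(\mathbf u)+2\mathcal R^2(\mathbf v)$.

(iii) Let $\theta'=\Pi_{\mathcal M}\theta^\star$, $e'=\Pi_{\bar{\mathcal M}}e$ and $e''=e-e'$. Since $\mathcal R(\theta^\star+e)\le\mathcal R(\theta^\star)\le\mathcal R(\theta')+\nu$,

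$$\mathcal R(\theta')+\mathcal R(e'')=\mathcal R(\theta'+e'')\le\mathcal R(\theta^\star+e)+\nu+\mathcal R(e')\le\mathcal R(\theta')+2\nu+\mathcal R(e').$$

Thus $\mathcal R(e)\le2\mathcal R(e')+2\nu\le2\Psi\|e\|+2\nu$. ∎

The next lemma contains the whole analysis of the network.

**Lemma 2.** *$\mathbf M$ is $(c,\alpha\tau)$-bounded, with $c=1-\alpha\mu/2+2\alpha\delta\gamma$.*

*Proof.* Let $\mathbf u\in V^m$, $\bar u=\frac1m\sum_iu_i$ and $\mathbf D=\mathbf H-\boldsymbol\Sigma$. Then $\mathbf M[\mathbf u]=(\mathbf I-\alpha\boldsymbol\Sigma)[\mathbf{Wu}]-\alpha\mathbf D[\mathbf{Wu}]$. The blocks of $\mathbf{Ju}$ all equal $\bar u$ and those of $\mathbf{Eu}$ sum to zero, so the first form splits along $\mathbf{Wu}=\mathbf{Ju}+\mathbf{Eu}$ with no cross term. For the second, $\mathbf D[\mathbf{Ju}]=(H-\Sigma)[\bar u]$, and $\mathbf D[\mathbf{Wu}]-\mathbf D[\mathbf{Ju}]$ factors as a difference of squares. Therefore

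$$\mathbf M[\mathbf u]=(I-\alpha H)[\bar u]+(\mathbf I-\alpha\boldsymbol\Sigma)[\mathbf{Eu}]-\alpha\big\langle\mathbf{Eu},\mathbf D(\mathbf W+\mathbf J)\mathbf u\big\rangle. \tag{7}$$

By (3) and $0\preceq I-\alpha\Sigma\preceq(1-\alpha\mu)I$, the absolute values of the first two terms sum to at most

$$\Big(1-\frac{\alpha\mu}2\Big)\big(\|\bar u\|^2+\|\mathbf{Eu}\|^2\big)+\alpha\tau_g\mathcal R^2(\bar u)\le\Big(1-\frac{\alpha\mu}2\Big)\|\mathbf u\|^2+\alpha\tau_g\mathcal R^2(\mathbf u).$$

Here we used $\|\bar u\|^2+\|\mathbf{Eu}\|^2=\|\mathbf{Wu}\|^2$ and Lemma 1(i).

The third term vanishes if $\delta=0$. Otherwise, by Lemma 1(i), the maps $\mathbf E/\delta$ and $(\mathbf W+\mathbf J)/2$ increase neither $\|\cdot\|$ nor $\mathcal R$. Both preserve $V^m$. Since $\mathbf D$ is $(\gamma,\tau_\ell)$-bounded by (4), Lemma 1(ii) bounds the absolute value of the third term:

$$2\alpha\delta\,\Big|\Big\langle\frac{\mathbf E}\delta\mathbf u,\ \mathbf D\,\frac{\mathbf W+\mathbf J}2\mathbf u\Big\rangle\Big|\le\alpha\delta\big(2\gamma\|\mathbf u\|^2+4\tau_\ell\mathcal R^2(\mathbf u)\big).$$

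Adding the two bounds proves the lemma. ∎

*Proof of Theorem 1.* The projection $a$ of a point $z$ onto a closed convex set containing $0$ satisfies $\langle z-a,0-a\rangle\le0$, that is, $\|a\|^2\le\langle a,z\rangle$. Applied to (5), this gives

$$2r^{t+1}\le2\langle\mathbf e^{t+1},\mathbf M\mathbf e^t\rangle-2\alpha\langle\mathbf e^{t+1},\mathbf{Wg}\rangle. \tag{8}$$

Every iterate is feasible, so $\mathbf e^t\in V^m$ and, by Lemma 1(iii), $\mathcal R^2(\mathbf e^t)\le8\Psi^2r^t+8\nu^2$. Since $c+16\alpha\Psi^2\tau=1-\alpha\beta$, Lemma 2 and Lemma 1(ii) yield

$$2\langle\mathbf e^{t+1},\mathbf M\mathbf e^t\rangle\le(1-\alpha\beta)(r^{t+1}+r^t)+32\alpha\tau\nu^2.$$

For the noise term, duality, Lemma 1(iii) and Young's inequality give

$$2\big|(e_i^{t+1})^\top(\mathbf{Wg})_i\big|\le4G_i\big(\Psi\|e_i^{t+1}\|+\nu\big)\le\beta\|e_i^{t+1}\|^2+\frac{4\Psi^2G_i^2}\beta+4\nu G_i.$$

Average over $i$ and insert both bounds into (8). The result is

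$$r^{t+1}\le(1-\alpha\beta)\,r^t+\alpha\beta\,\Gamma.$$

As $0<\alpha\beta<1$, induction gives (6). ∎

**Remark:** The proof in [4] first establishes a descent inequality for a population potential (its Lemma 2). It then splits the Hessian mismatch into four bilinear terms and polarizes each, three of them entry by entry in $W-J$ (its Lemmas 3 and 4). The resulting terms in $\boldsymbol\theta^{t+1}-\boldsymbol\theta^t$ and the consensus penalty must finally be balanced against the descent inequality. Here (7) involves a single vector, and polarizing $\mathbf M$ as a whole leaves nothing to balance.

### 4.3 Proof of Corollary 1

It remains to compare constants. We have $2\delta\le\omega$, because $\omega=m\delta$ and $\rho=0$ when $m=1$. Hence $\tau\le\tau_g+2\omega\tau_\ell\le\bar\tau/24$. Also $G_i\le G_0+h_i$, so $G_i^2\le\frac32G_0^2+3h_i^2$. Whenever $\beta\ge\mu/3$, it follows that

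$$\Gamma\le\frac1m\sum_i\Big(\frac{\Psi^2}{\mu^2}(54G_0^2+108h_i^2)+\frac{12\nu}\mu(G_0+h_i)\Big)+\frac{96\tau\nu^2}\mu. \tag{9}$$

(a) The hypotheses give $\beta\ge\frac\mu2-\omega\gamma-\frac23\zeta\ge\frac{43}{108}\mu>\frac\mu3$ and $0<1-\alpha\zeta\le1$. So $1-\alpha\beta$ is at most the stated contraction factor, and (9) gives $\Gamma\le\Delta^2$.

(b) The hypotheses give $2\delta\gamma\le\mu/12$ and $16\Psi^2\tau\le32\Psi^2\tau_g\le\mu/12$. So $\beta\ge\mu/3$ and $\alpha\beta\ge1/(6\kappa)$. By Lemma 1(i), $h_i\le\delta G_{\rm loc}\le\omega G_{\rm loc}$, and (9) gives the stated tolerance. ∎

## 5 Concluding Remarks

The convergence theorem for DGD² follows from the projection inequality and one restricted bound on a symmetric matrix. Double mixing supplies the symmetry, which lets a bound on the quadratic form control the interaction between consecutive errors. The local Hessian assumption is used only for the last term of (7), and it is unnecessary when $\rho\le(8m)^{-1/2}$. Like [4], we have treated quadratic losses only.

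# Appendix

**Sec. A** proves Theorem 2 and Corollary 2. **Sec. B** gives two examples concerning the hypotheses. Neither section is used in the proof of Theorem 1 or Corollary 1.

## A Proofs of Theorem 2 and Corollary 2

### A.1 Proof of Theorem 2

We show that $\mathbf M$ is $(c,\alpha\tau)$-bounded with $c=1-\alpha\mu/4$ and $\tau=3\tau_g$. Since again $c+16\alpha\Psi^2\tau=1-\alpha\beta$, the proof of Theorem 1 then applies with this bound in place of Lemma 2.

Let $\mathbf u\in V^m$, let $\bar u$ be the mean of its blocks, and put $\mathbf v=\mathbf u-\mathbf{Ju}$. Then

$$\mathbf{Wu}=\mathbf{Ju}+\mathbf{Ev},\qquad\|\mathbf u\|^2=\|\bar u\|^2+\|\mathbf v\|^2,\qquad\mathcal R(\mathbf v)\le2\mathcal R(\mathbf u).$$

Apply Lemma 1(i) to block $i$ with the seminorm $p(x)=H_i[x]^{1/2}$. Averaging over $i$ turns the local Hessians into the global one. With $\delta^2\le1/8$ and (3), we obtain

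$$\mathbf H[\mathbf{Ev}]\le\frac{\delta^2}{m^2}\sum_{i,j}H_i[v_j]=\frac{\delta^2}m\sum_jH[v_j]\le\frac{\|\mathbf v\|^2}{8\alpha}+\frac{\tau_g}2\mathcal R^2(\mathbf u).$$

Since $\mathbf H\succeq0$, we have $2|\langle\mathbf{Ju},\mathbf{HEv}\rangle|\le\frac12H[\bar u]+2\mathbf H[\mathbf{Ev}]$. Therefore

$$\big|\mathbf H[\mathbf{Wu}]-H[\bar u]\big|\le\tfrac12H[\bar u]+3\mathbf H[\mathbf{Ev}].$$

Insert these bounds into $\mathbf M[\mathbf u]=\|\bar u\|^2+\|\mathbf{Ev}\|^2-\alpha\mathbf H[\mathbf{Wu}]$. Using $\|\mathbf{Ev}\|^2\le\|\mathbf v\|^2/8$ and (3), we get

$$\mathbf M[\mathbf u]\le\big(1-\tfrac{\alpha\mu}4\big)\|\bar u\|^2+\tfrac12\|\mathbf v\|^2+2\alpha\tau_g\mathcal R^2(\mathbf u),$$

$$\mathbf M[\mathbf u]\ge-\tfrac12\|\bar u\|^2-\tfrac38\|\mathbf v\|^2-3\alpha\tau_g\mathcal R^2(\mathbf u).$$

The claim follows because $1-\alpha\mu/4\ge1/2$. ∎

### A.2 Proof of Corollary 2

Let $\mathcal M=\bar{\mathcal M}$ consist of the vectors supported on the support of $\theta^\star$. Then $\nu=0$, $\Psi^2\le s$ and $\beta\ge\mu/8$. Given the predictors, each coordinate of $(\mathbf{Wg})_i$ is a centered Gaussian variable with variance at most

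$$\frac{C^2\sigma^2}n\sum_jw_{ij}^2\le\frac{C^2\sigma^2}n\Big(\frac1m+\rho^2\Big)\le\frac{9C^2\sigma^2}{8N}.$$

A union bound over the $md$ coordinates gives $\max_iG_i^2\le9C^2\sigma^2\log(md)/(2N)$ with probability at least $1-2/(md)$. Substitute this into (6). ∎

## B Two Examples

In both examples, take

$$\Omega=\mathcal M=\bar{\mathcal M}=\mathbb R^2,\quad\mathcal R=\|\cdot\|_1,\quad\theta^\star=(1,1),\quad R=2,\quad\Sigma=\Sigma'=I,\quad\alpha=\frac1{2L}=\frac12.$$

Let $\gamma_{g,1}=1/2$, and let $\tau_g>0$ be arbitrarily small. The responses are noiseless, so every tolerance above is zero. With $z=(1,-1)$, the points $\theta^\star+\epsilon z$ are feasible for $|\epsilon|\le1$.

*1) The stepsize restriction cannot be omitted.* Take $m=1$ and $H=4I$. Assumptions 3 and 4 hold with $\gamma_{g,2}=\gamma_{\ell,2}=3$, and only the last condition of (2) fails. Here $\mathbf M=-I$. Starting from $\theta^\star+z$, the iterates alternate between $\theta^\star\pm z$, so $r^t$ does not decay.

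*2) The order $m^{-1/2}$ in Theorem 2 is optimal.* Take $H_1=mI$ and $H_i=0$ for $i>1$. Then $H=I$, so Assumption 3 and (2) hold with $\gamma_{g,2}=1$. Let $m\ge5$ and $W=\rho I+(1-\rho)J$, with $2m^{-1/2}\le\rho<1$. If $w$ is the first column of $W$, then

$$\mathbf M=\big(W^2-\tfrac m2ww^\top\big)\otimes I_2.$$

The Rayleigh quotient of the first factor at $w$ is at most $1-\frac m2\|w\|^2\le1-\frac m2\rho^2\le-1$. That factor therefore has an eigenvector $q$ with eigenvalue $\lambda\le-1$. Start from $\mathbf e^0=\epsilon\,q\otimes z$, with $\epsilon>0$ so small that both $\mathbf e^0$ and $\lambda\mathbf e^0$ correspond to feasible points. Then $r^1=\lambda^2r^0\ge r^0$, so (6) fails for every $\beta>0$.
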